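# A Short Proof of the Optimal Constrained Pruning Theorem for Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Sherali, Hobeika, and Jeenanunta on pruning a binary decision tree, having $n+1$ nodes and $m$ terminal nodes, so as to minimize a sum of given leaf penalties. The theorem describes the pruned trees by a totally unimodular 0–1 system and recasts the problem as a shortest-path problem on an acyclic graph. It solves this problem in $O(n)$ time, or in $O(mn)$ time under a constraint on the number of leaf nodes. We give a short, self-contained proof of the whole theorem. The proof rests on one observation: splitting a terminal node changes the pruned trees, the 0–1 solutions, and the paths by the same rule.

*Key words:* decision trees; pruning; integer programming; total unimodularity; shortest paths

## 1. Introduction and Motivation

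A decision tree is usually grown by repeatedly splitting a terminal node, and is then pruned to reduce overfitting (Breiman et al. 1984). Sherali et al. (2009) study the pruning of a binary tree under an arbitrary additive penalty on the resulting leaf nodes. Their main theorem, stated as their Propositions 1–4, makes four assertions for a tree having $n+1$ nodes, of which $m$ are terminal.

1. The pruned trees correspond exactly to the binary solutions of a system having one equation per terminal node.
2. The matrix of this system is totally unimodular.
3. Optimal pruning is a shortest-path problem on an acyclic graph having $m+1$ vertices and $n+1$ arcs, and takes $O(n)$ time.
4. With a lower bound, an upper bound, or a prescribed value for the number of leaf nodes, it takes $O(mn)$ time.

They use a different argument for each assertion. The first is proved in an appendix by tracing chains in the tree. The second orders the terminal nodes and invokes the total unimodularity of interval matrices. The third turns the equations into flow-conservation constraints by row operations, and the fourth calls on an algorithm of Sherali (1991). Nan et al. (2016a, b), who extend the model to random forests, reuse the same row operations.

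The running times have an earlier history in dynamic programming. Lin et al. (1992), Bohanec and Bratko (1994), and Li et al. (2001) compute optimal pruned trees of prescribed sizes. Almuallim (1996) gives a left-to-right method, in the spirit of Johnson and Niemi (1983), whose effort is proportional to the product of the sizes of the original and pruned trees. Harviainen et al. (2025) give more recent algorithms. These methods address the optimization problem, rather than the 0–1 system and its matrix.

The contribution of this paper is a simpler proof of the four assertions together. Instead of analyzing the finished tree, we follow its growth one split at a time. A single replacement rule then identifies pruned trees, binary solutions, and paths, which removes both the chain-tracing argument and the flow transformation. The same split merely copies a row of the matrix and appends two unit columns, which removes the need for interval matrices. No cited result is used in the proofs.

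The ingredients are classical. Our graph is built by the series and parallel operations studied by Duffin (1965). Copying rows and appending unit columns are standard ways to preserve total unimodularity (Schrijver 1986, Chapter 19), and are among the operations that generate series-parallel matrices (Walter 2021). The shortest-path recursions are those of Bellman (1958). What we have not seen elsewhere is the derivation of the whole theorem from the effect of one split.

Section 2 gives the proof and compares it with the earlier ones. Section 3 works through an example, and §4 concludes.

## 2. Optimal Constrained Pruning by Induction on Splits

Let $T$ be a rooted tree in which every node has either two children, called *brothers*, or none. We use the following notation:

- $\mathcal N=\{0,1,\dots,n\}$ is the set of nodes, and $0$ is the root.
- $\widetilde T$ is the set of *terminal* (childless) nodes, and $m=|\widetilde T|$.
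- $C(h)$ is the chain from $h$ to the root, including both ends.
- $f(h)$ is a given real penalty for node $h$, of either sign.

Running times count each addition or comparison as one step.

**Definition 1.** A *pruned tree* is a subtree of $T$ that contains the root and contains the brother of each of its other nodes. Its *leaf set* $E$ consists of those of its nodes that have no child in the subtree.

Every node of a pruned tree lies on the chain from one of its leaves to the root. The pruned tree is therefore $\bigcup_{h\in E}C(h)$, and is determined by $E$. The system of Sherali et al. (2009) is

$$
\sum_{g\in C(e)} z_g=1\quad \forall\, e\in\widetilde T,\qquad z\in\{0,1\}^{\mathcal N}, \tag{1}
$$

and their pruning problem is

$$
\text{PP1:}\quad \text{Minimize}\Big\{\sum_{h\in\mathcal N} f(h)z_h:\ z\text{ satisfies (1)}\Big\}.
$$

To *split* a terminal node $h$ is to give it two children $u$ and $v$. We grow $T$ from its root by $m-1$ splits, taking parents before children. Alongside, we grow a directed graph $G$ whose arcs are named after the nodes of the tree. Initially, $G$ is a single arc $0$ from a vertex $s$ to a vertex $t$. When node $h$ is split, we keep its arc $h=(x,y)$ and add a detour through a new vertex $w$:

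$$
x\xrightarrow{\ u\ }w\xrightarrow{\ v\ }y.
$$

**Proposition 1.** *For $E\subseteq\mathcal N$, the following are equivalent:*

(a) *$E$ is the leaf set of a pruned tree.*

(b) *The incidence vector of $E$ satisfies* (1).

(c) *$E$ is the arc set of a directed $s$–$t$ path in $G$.*

**Proof.** Before the first split, each condition holds for $E=\{0\}$ and for no other set. It therefore suffices to show that splitting $h$ into $u$ and $v$ changes all three families of sets by the same rule:

> Keep every old set, and for each old set containing $h$, add a copy in which $h$ is replaced by $u$ and $v$.

(a) A pruned tree contains neither or both of $u$ and $v$. Those containing neither are the old pruned trees. Those containing both are the old pruned trees having leaf $h$, with $u$ and $v$ attached to $h$.

(b) Because $h$ was terminal, $z_h$ occurred in just one equation, say $\sigma+z_h=1$. The split replaces this equation by

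$$
\sigma+z_h+z_u=1,\qquad \sigma+z_h+z_v=1,
$$

so $z_u=z_v$. The solutions having $z_u=z_v=0$ are the old solutions. Those having $z_u=z_v=1$ have $\sigma=z_h=0$, and are the old solutions that select $h$, with $u$ and $v$ selected instead.

(c) The only arcs at $w$ are $u$ and $v$, so an $s$–$t$ path uses neither or both. Those using neither are the old paths. Those using both are the old paths through $h$, with the detour taken instead of $h$. □

The same induction handles the matrix.

**Proposition 2.** *The coefficient matrix of* (1) *is totally unimodular; that is, every square submatrix has determinant $0$, $1$, or $-1$.*

**Proof.** The initial matrix is $[1]$. By the equations just displayed, a split copies one row and then appends two unit columns. Copying a row preserves total unimodularity, because a square submatrix either contains both copies and is singular, or is an old submatrix up to row order. Appending a unit column also preserves it, by expansion along that column. □

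It remains to compute shortest paths.

**Proposition 3.** *Problem* PP1 *is a shortest-path problem on an acyclic graph having $m+1$ vertices and $n+1$ arcs. The graph can be built, and the problem solved, in $O(n)$ time.*

**Proof.** Give arc $h$ the length $f(h)$. By Proposition 1, PP1 asks for a shortest $s$–$t$ path in $G$. This graph has one arc per node of $T$, and $2+(m-1)$ vertices. Keep the vertices in a linked list, starting with $(s,t)$ and inserting each new vertex $w$ immediately after $x$. Each split takes constant time, and every arc points forward in the list. Hence $G$ is acyclic.

Classifying paths by their last arc, the distances from $s$ satisfy $d(s)=0$ and

$$
d(y)=\min_{h=(x,y)}\{d(x)+f(h)\}\qquad \forall\, y\ne s, \tag{2}
$$

where the minimum is over the arcs entering $y$. Evaluating (2) in list order examines each arc once. Following minimizing arcs back from $t$ gives an optimal leaf set. □

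**Proposition 4.** *For any nonempty $Q\subseteq\{1,\dots,m\}$, Problem* PP1 *with the additional constraint $\sum_h z_h\in Q$ can be solved in $O(mn)$ time. In particular, this covers a lower bound, an upper bound, or a prescribed value in $\{1,\dots,m\}$ for the number of leaf nodes.*

**Proof.** By Proposition 1, the number of leaf nodes is the number of arcs on the corresponding path. Let $d_q(y)$ be the least length of an $s$–$y$ path having exactly $q$ arcs, with $\min\varnothing=\infty$. Then $d_0(s)=0$, and $d_0(y)=\infty$ for $y\neq s$. Because $G$ is acyclic, classifying paths by their last arc again gives

$$
d_q(y)=\min_{h=(x,y)}\{d_{q-1}(x)+f(h)\},\qquad q=1,\dots,m. \tag{3}
$$

Each value of $q$ takes $O(n)$ time. Each $d_q(t)$ with $1\le q\le m$ is finite, since the first $q-1$ splits produce a pruned tree having $q$ leaves. Choose $q\in Q$ to minimize $d_q(t)$, and follow minimizing arcs back from $t$. □

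Both algorithms are strongly polynomial, because they only add and compare, and every finite length they compute is a sum of at most $m$ penalties. This completes the proof of the theorem.

**Remark 1.** For a suitable order of the children at each split, $G$ is the graph that Sherali et al. (2009) extract from the equations. The gain comes from building it before examining the equations, as Table 1 shows.

**Table 1. Arguments Used in the Two Proofs**

| Assertion | Sherali et al. (2009) | This paper |
|---|---|---|
| Solutions are pruned trees | Chain tracing in both directions, with two arguments by contradiction | The replacement rule |
| Solutions are paths | Preorder, consecutive ones, row differences, and unit flows | The same rule |
| Total unimodularity | Preorder and a cited theorem on interval matrices | A copied row and two unit columns |
| Running times | Two cited algorithms | Recursions (2) and (3) |

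Individual parts of the theorem have other short proofs. Proposition 2 is a case of the familiar exercise that the incidence matrix of a laminar family is totally unimodular. The row operations can be avoided by ordering the terminal nodes and reading a solution of (1) as a tiling by intervals. For the running times alone, the dynamic programs cited in §1 are about as short as (2) and (3), and we claim no improvement on them. Assembling these shortcuts, however, still takes separate arguments for the pruned trees, the matrix, and the graph. Here all three follow from inspecting the nodes $h$, $u$, and $v$ of a single split.

## 3. Illustrative Example

Table 2 follows the growth of the complete binary tree having seven nodes. The sets accumulated in its last column are simultaneously the leaf sets, the supports of the solutions of (1), and the $s$–$t$ paths.

**Table 2. Growth of the Graph and of the Feasible Sets**

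| Split | New arcs | Vertex list | New sets |
|---|---|---|---|
| None | $0=(s,t)$ | $s,t$ | $\{0\}$ |
| $0$ into $1,2$ | $1=(s,a)$, $2=(a,t)$ | $s,a,t$ | $\{1,2\}$ |
| $1$ into $3,4$ | $3=(s,b)$, $4=(b,a)$ | $s,b,a,t$ | $\{3,4,2\}$ |
| $2$ into $5,6$ | $5=(a,c)$, $6=(c,t)$ | $s,b,a,c,t$ | $\{1,5,6\}$, $\{3,4,5,6\}$ |

Take $(f(0),\dots,f(6))=(10,5,4,1,2,3,2)$. Recursion (2) gives $d(b)=1$, $d(a)=3$, $d(c)=6$, and $d(t)=7$, so the optimal leaf set is $\{3,4,2\}$. Recursion (3) gives $d_q(t)=10,9,7,8$ for $q=1,2,3,4$. If at most two leaf nodes are allowed, the optimal leaf set is therefore $\{1,2\}$, with penalty $9$.

## 4. Summary and Conclusions

We have proved Propositions 1–4 of Sherali et al. (2009) in full, for binary trees with arbitrary additive leaf penalties. A split offers one new choice, namely to replace a node by its two children, and this choice has the same form in the tree, the equations, and the graph. The characterization of pruned trees, the shortest-path formulation, and total unimodularity all follow by induction on the splits. The $O(n)$ and $O(mn)$ bounds then follow by considering the last arc of a path.
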